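# Quasi-Newton Training Overcomes Spectral Bias in the Nonlinear Regime of Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonlinear Partial Differential Equations (PDEs), the loss of a Physics-Informed Neural Network (PINN) remains non-quadratic at infinite width, and its Neural Tangent Kernel (NTK) is random, time-dependent and severely ill-conditioned. Quasi-Newton methods learn curvature from gradients alone, so it has been suggested that they need impractically many steps in this regime. We prove that full-memory BFGS does not. For a class of PDEs that includes viscous Burgers and two-dimensional Navier–Stokes, a wide, randomly initialized network trained by a constant number of gradient steps and then by classical BFGS approximates the true solution to any prescribed accuracy. Loss $\varepsilon$ takes $\varepsilon^{-o(1)}$ iterations for smooth solutions and $\mathrm{polylog}(1/\varepsilon)$ iterations for Gevrey solutions. These counts hold for any Wolfe line search and do not depend on the width, the number of collocation points or the smallest NTK eigenvalue. The proof rests on a new estimate for BFGS on non-quadratic functions, in which each badly scaled direction costs only the logarithm of its scale.

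## 1 Introduction

PINNs approximate the solution of a PDE by minimizing its residual over the parameters of a neural network [1]. Their accuracy is often limited by training. The NTK eigenvalues decay quickly, so gradient descent learns fine scales very slowly, an effect known as spectral bias [2, 3]. Some of the most accurate results have been obtained with BFGS and its variants [4], and it is natural to ask why these methods work.

**Related works.** Bonfanti, Bruno and Cipriani [5] showed that, for nonlinear PDEs, the limiting NTK is random and non-constant and the Hessian of the residuals does not vanish. They proved that the Gauss–Newton flow has no spectral bias as long as its Jacobian has full rank. For BFGS and L-BFGS, they observed that the available theory depends on the smallest Hessian eigenvalue, so that higher modes might be reached only after impractically many steps [5, Remark 4.3]. Since then, convergence to the PDE solution has been proved for gradient descent on semilinear equations, without a rate [6], and for regularized Newton and Gauss–Newton methods on linear equations [7].

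On quadratics, BFGS with exact line search reduces to conjugate gradients [8]. For other functions, its global theory goes back to Powell [9] and to Byrd and Nocedal [10]. Explicit rates were obtained in [11, 12, 13], and without strong convexity in [14]. Let $\beta_i$ be the eigenvalues of the initial BFGS matrix relative to the Hessian. The affine-invariant linear rate of [13] takes effect after $\sum_i(\beta_i-1-\log\beta_i)$ iterations. For a PINN started from the identity matrix, this is about the trace of the inverse NTK. Bounds logarithmic in the condition number are known for an initial matrix that underestimates the Hessian [12], and in a neighborhood where the objective is almost quadratic [15]. They are proportional to the number of parameters and require strong convexity. On nonconvex functions BFGS can fail [16].

**Our contributions.** We prove two main results.

1. For BFGS with any Wolfe line search, the dependence on $\beta_i$ improves from linear to logarithmic (Theorem 4.2). Directions that are too flat to matter at the target accuracy are not counted at all (Proposition 4.1).
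2. BFGS trains wide PINNs for nonlinear PDEs from random initialization, at a rate limited only by the regularity of the solution (Theorem 4.3 and Corollary 4.4). Global convergence follows from either a warm-up of constant length or a safeguard that acts a bounded number of times.

To our knowledge, this is the first proof that a quasi-Newton method trains a PINN to the solution of a nonlinear PDE.

Section 2 fixes the setting and Section 3 describes the loss of a wide network. Section 4 contains the convergence results, and Section 5 applies them to concrete equations. Complete proofs are in the appendices.

## 2 Physics-Informed Neural Networks

Let $\Omega$ be a compact smooth domain, a rectangle, or the product of an interval and a torus, with normalized Lebesgue measure. We consider
$$\mathcal Ru(x):=R\big(x,\Phi[u](x)\big)=0,\qquad x\in\Omega .$$
Here $\Phi[u]$ lists the derivatives of $u$ up to order $q$, and $R$ is a polynomial in $\Phi[u]$ with smooth coefficients. As in [6, 7], boundary and initial conditions are built into the model:
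$$u_\theta=\bar u+\chi\,(N_\theta\circ\iota),\qquad N_\theta(\xi)=\frac1{\sqrt m}\sum_{i=1}^m W_i^1\,\sigma(W_i^0\cdot\xi+b_i^0)+b^1,\qquad \sigma=\tanh .$$
The functions $\bar u$ and $\chi$ are smooth, and $\iota$ is a smooth map from $\Omega$ to the closed unit ball $\mathbb B\subset\mathbb R^d$. All parameters are trained. Their initial value $\theta^{\rm in}$ is a standard Gaussian vector.

Given collocation points $x_1,\dots,x_{N_r}$, put $r(\theta)=N_r^{-1/2}(\mathcal Ru_\theta(x_i))_i$. The loss is
$$L(\theta)=\tfrac12\|r(\theta)\|_2^2 .$$
We write $J=\partial_\theta r$, so that $JJ^T$ is the NTK. Let $h$ be the largest error of the quadrature rule $N_r^{-1}\sum_if(x_i)\approx\int_\Omega f$ over 1-Lipschitz functions $f$. It tends to zero for refined grids, and almost surely for independent uniform samples.

We use $\|\cdot\|_2$ for Euclidean norms, and $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for operator norms.

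**Assumption 2.1 (on $\mathcal R$).** There is a linear differential operator $\mathcal L$ of order at most $q$, with smooth coefficients, for which the following holds. Put $Sv=\mathcal L(\chi\,v\circ\iota)$, and let $Y$ be the closure of $S(C^\infty(\mathbb B))$ in $L^2(\Omega)$.

1. For smooth $v$ we have $\mathcal R(\bar u+\chi\,v\circ\iota)=F(Sv)$, where $F(w)=w+P(\mathcal Kw)$. Here $\mathcal K$ is a compact linear map from $Y$ to a Banach space $Z$, and $P:Z\to Y$ is a continuous polynomial map.
2. $DF(w)$ is injective for every $w\in Y$.
3. $F$ has exactly one zero $w_*$, and the sublevel sets of $\|F\|$ are bounded.

In words, the equation is semilinear, its linearizations have unique solutions, and it satisfies an a priori estimate. The nonlinearity need not be small. The solution $u_*$ corresponds to $w_*=\mathcal L(u_*-\bar u)$, and we measure the error by
$$\|u_\theta-u_*\|_X:=\|SN_\theta-w_*\| .$$
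For Burgers' equation, for example, $\mathcal L=\partial_t-\nu\partial_x^2$, and $\|\cdot\|_X$ is equivalent to the norm of $L^2_tH^2_x\cap H^1_tL^2_x$.

Throughout, $p\in(0,1)$ is a failure probability. Constants $C,c>0$ may depend on the PDE, on $\bar u,\chi,\iota,p$, and on the line search parameters. They never depend on $m$, the collocation points or the target accuracy.

## 3 Neural Tangent Kernel for PINNs

Although the NTK moves during training, the network stays close to its linearization, as in [5, 17]. Define
$$A=S\,\partial_\theta N_{\theta^{\rm in}},\qquad w(\theta)=SN_{\theta^{\rm in}}+A(\theta-\theta^{\rm in}),\qquad E(w)=\tfrac12\|F(w)\|^2 .$$
Let $V_n$ be the image under $S$ of the polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection onto $V_n$.

**Proposition 3.1.** With probability at least $1-p/2$, the following hold.

(a) We have $\|w(\theta^{\rm in})\|+\|A\|\le C$, and for all $n\ge1$,
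$$\|(I-\Pi_n)w(\theta^{\rm in})\|+\|(I-\Pi_n)A\|\le Ce^{-cn^{2/3}} .$$
For $0<\lambda\le\frac12$, at most $C\log^{3d/2}(1/\lambda)$ eigenvalues of $A^*A$ are at least $\lambda$.

(b) Let $\rho\ge2$, $m\ge\rho^C$ and $h\le\rho^{-C}$. If $\|\theta-\theta^{\rm in}\|_2\le\rho$ and $w=w(\theta)$, then each of the following has norm at most $\rho^{-3}$:
$$SN_\theta-w,\qquad L-E(w),\qquad \nabla L-A^*\nabla E(w),$$
$$\nabla^2L-A^*\nabla^2E(w)A,\qquad J^TJ-A^*DF(w)^*DF(w)A .$$

*Proof.* See Appendix A. ∎

Next we measure how far the parameters must travel to represent a given function. For bounded $\varphi$, let $N^\varphi(\xi)=\mathbb E[\varphi(\omega,b)\sigma(\omega\cdot\xi+b)]$, where $(\omega,b)$ is standard Gaussian. Set
$$Q(w,\tau)=\inf\{\|\varphi\|_\infty:\ \|w-SN^\varphi\|\le\tau\},\qquad w\in Y,\quad 0<\tau\le\tfrac12 .$$

**Proposition 3.2.** (a) $Q(w,\tau)$ is always finite. With constants depending on $v$,
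$$\log(2+Q(Sv,\tau))\le\begin{cases}C\tau^{-2/l}&\text{if } v\in C_c^{q+d+l}(\mathbb R^d),\ l\ge1,\\[2pt] C\log^{2s}(1/\tau)&\text{if } |\hat v(\omega)|\le Ce^{-c|\omega|^{1/s}},\ s\ge1 .\end{cases}$$

(b) For each $p'\in(0,1)$ there is a constant $C$, independent of $w$ and $\tau$, with the following property. If $m\ge C(1+Q(w,\tau))^2/\tau^2$, then with probability at least $1-p'$ some parameter $z$ satisfies
$$\|w(z)-w\|\le3\tau,\qquad \|z-\theta^{\rm in}\|_2\le C\big(Q(w,\tau)+1/\tau\big).$$

*Proof.* See Appendix A. ∎

**Remark 3.3 (spectral bias).** Take $n=\lceil C\log^{3/2}\rho\rceil$. In the setting of Proposition 3.1(b) we have $\|(I-\Pi_n)SN_\theta\|\le1/\rho$, and hence
$$\|u_\theta-u_*\|_X\ge\operatorname{dist}(w_*,V_n)-1/\rho .$$
On a wide network, $k$ steps of bounded Euclidean length therefore resolve only polynomial degrees of order $\log^{3/2}k$. If $\operatorname{dist}(w_*,V_n)$ decays like a power of $n$, the error of such a method decays no faster than a power of $1/\log k$.

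The functional $E$ need not be convex. We use the following properties instead.

**Lemma 3.4.** Under Assumption 2.1:

(a) On each bounded subset of $Y$, the maps $DF$, $\nabla E$ and $\nabla^2E$ are bounded, and $\|DF(w)v\|\ge c\|v\|$ for all $v\in Y$.

(b) There is a closed ball $\mathcal B_0$ centered at $w_*$, of radius at most 1, such that
$$\langle\nabla^2E(w)v,v\rangle\ge\tfrac34\|DF(w')v\|^2\qquad\text{for all }w,w'\in\mathcal B_0,\ v\in Y .$$
Moreover, $\{E\le2\varepsilon_0\}\subset\mathcal B_0$ for all small $\varepsilon_0>0$.

(c) For all $\varepsilon_0,E_1>0$, there are $\kappa>0$ and finitely many $w_1,\dots,w_{n_0}\in Y$ such that
$$\max_i\,\langle\nabla E(w),w-w_i\rangle\ge\kappa\qquad\text{whenever }\varepsilon_0/2\le E(w)\le E_1 .$$

*Proof.* This is a compactness argument, related to the one used for gradient flow in [6]. See Appendix B. ∎

## 4 Convergence results

For an objective $f$, a matrix $B_0\succ0$ and $g_j=\nabla f(\theta_j)$, the BFGS iteration is
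$$s_j=-\alpha_jB_j^{-1}g_j,\qquad \theta_{j+1}=\theta_j+s_j,\qquad B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{y_j^Ts_j}. \tag{1}$$
*Classical* BFGS takes $y_j=g_{j+1}-g_j$. The iteration stops if $g_j=0$. We write
$$\delta_j=g_j^TB_j^{-1}g_j,\qquad a_j=-g_j^Ts_j=\alpha_j\delta_j .$$
For fixed $0<c_1<c_2<1$, the step size $\alpha_j>0$ may be any number satisfying the Wolfe conditions
$$f(\theta_j)-f(\theta_{j+1})\ge c_1a_j,\qquad (g_{j+1}-g_j)^Ts_j\ge(1-c_2)a_j .$$
Such a step exists when $f$ is $C^1$ and bounded below, and $y_j^Ts_j>0$ keeps $B_{j+1}$ positive definite [8].

### 4.1 The cost of ill-conditioning is logarithmic

Let $G\succ0$ be a matrix that is used only in the analysis. Put
$$|v|^2=v^TGv,\qquad |g|_*^2=g^TG^{-1}g,\qquad |v|_B^2=v^TBv,$$
and let $\beta_i$ be the eigenvalues of $G^{-1}B_0$. We call step $j$ of (1) *admissible* if $g_j\ne0$ and
$$f(\theta_j)-f(\theta_{j+1})\ge c_1a_j,\qquad y_j^Ts_j\ge(1-c_2)a_j,\qquad |y_j|_*^2\le y_j^Ts_j .$$
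For $\mu\in(0,1]$ and $T\ge1$, define
$$M=\frac{210}{c_1(1-c_2)\mu},\qquad \Delta(T)=1+\sum_{i:\ \beta_i\le2T}\big(1+|\log\beta_i|\big).$$

**Proposition 4.1.** Suppose that steps $0,\dots,k-1$ are admissible, and that $\theta_0,\dots,\theta_k$ lie in a convex set $\mathcal U$. Suppose that $f$ is $C^2$ and that $\nabla^2f\succeq\mu G-\eta B_0$ on $\mathcal U$, where $\eta\ge0$. Let $T$ satisfy
$$T\ge M,\qquad T\ge\sum_{j<k}\frac{|g_j|_*^2}{\delta_j},\qquad \eta T\le\frac\mu2 .$$
Define
$$\Gamma_j=\sup_{z\in\mathcal U}\Big[f(\theta_j)-f(z)-\frac{\mu}{2M}|z-\theta_j|_{B_j}^2\Big].$$
If $k\ge M\Delta(T)$, then $\Gamma_k\le e^{-3k/M}\,\Gamma_0$.

*Proof.* The details are in Appendix C. The quantity $\Gamma_j$ is the gap between $f$ and its Moreau envelope in the metric $B_j$. It measures the decrease available in the directions that the method has already learned. Each step uses up part of this gap. The gap can grow when a new direction is learned, but $\log\det(MG+B_j)$ then falls by a comparable amount, and its total fall is at most $\Delta(T)$. ∎

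For strongly convex functions this gives the following result.

**Theorem 4.2.** Let $f$ be $C^2$, with $\mu G\preceq\nabla^2f\preceq G$ everywhere. For any $\theta_0$ and any $B_0\succ0$, classical BFGS with Wolfe steps satisfies
$$f(\theta_k)-\min f\le e^{-k/M}\big(f(\theta_0)-\min f\big)\qquad\text{for all }k\ge M\Big(1+\sum_i(1+|\log\beta_i|)\Big).$$

*Proof.* See Appendix C. ∎

For fixed $\mu$, the dependence on the large $\beta_i$ is exponentially better than in the threshold $\sum_i(\beta_i-1-\log\beta_i)$ of [12, 13].

### 4.2 Global convergence for nonlinear PDEs

We now take $f=L$ and the standard choice $B_0=I$. Far from the solution, the residual Hessian studied in [5] can cancel the Gauss–Newton curvature along a step. *Safeguarded* BFGS handles this by taking
$$y_j=\begin{cases}g_{j+1}-g_j&\text{if }(g_{j+1}-g_j)^Ts_j\ge\frac12\|J(\theta_j)s_j\|_2^2,\\[2pt] J(\theta_j)^TJ(\theta_j)s_j&\text{otherwise.}\end{cases}$$
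This needs at most one product with $J$ and one with $J^T$. Gauss–Newton secant vectors of this kind go back to Al-Baali and Fletcher [18].

**Theorem 4.3.** Under Assumption 2.1 there is $\varepsilon_0\in(0,\frac12)$, depending only on $F$, with the following property. For every $p\in(0,1)$ and $\rho_0\ge0$ there is a constant $C$ such that the statements below hold for all $\varepsilon\in(0,\varepsilon_0]$. Put
$$\ell=\log\frac{2+Q(w_*,\varepsilon)}{\varepsilon},\qquad k_\varepsilon=C\,\ell^{\,1+3d/2},$$
and suppose that $m\ge e^{Ck_\varepsilon}$ and $h\le e^{-Ck_\varepsilon}$. With probability at least $1-p$, every run of safeguarded BFGS with Wolfe steps, $B_0=I$ and $\|\theta_0-\theta^{\rm in}\|_2\le\rho_0$ has these properties:

(a) The first index $k$ with $L(\theta_k)\le\varepsilon$ satisfies $k\le k_\varepsilon$, and $\|u_{\theta_k}-u_*\|_X\le C\sqrt\varepsilon$.

(b) Before that index, the safeguard acts only at iterates with $L(\theta_j)>\varepsilon_0$. There are at most $C$ such iterates.

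If the line search also ensures that $L\le L(\theta_j)$ on each segment $[\theta_j,\theta_{j+1}]$, then $m\ge e^{C\ell}$ and $h\le e^{-C\ell}$ suffice.

*Proof.* The details are in Appendix D. We take $G$ proportional to $A^*A+\eta I$ for a tiny $\eta$. In this metric the loss is well scaled, and all the ill-conditioning sits in $B_0$. Lemma 3.4(c) brings the loss below $\varepsilon_0$ in a bounded number of steps. Proposition 4.1 then applies with $\log T=O(\ell)$, and Proposition 3.1(a) gives $\Delta(T)=O(\ell^{1+3d/2})$. ∎

In practice, BFGS is usually preceded by a first-order phase. In that case no safeguard is needed, and training uses only values and gradients of the loss.

**Corollary 4.4.** Fix $p$ and a sufficiently small step size $\alpha>0$. There is $k_0$, independent of $\varepsilon$, $m$ and the collocation points, with the following property. Run $k_0$ steps of gradient descent with step size $\alpha$ from $\theta^{\rm in}$, and then run **classical** BFGS with $B_0=I$ and Wolfe steps. Then Theorem 4.3(a) holds with probability at least $1-p$, under the same conditions on $m$ and $h$, with $C$ also depending on $\alpha$.

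*Proof.* See Appendix D. ∎

Table 1 combines these results with Proposition 3.2(a). Already in its first row, the error decays like a power of the iteration count. By Remark 3.3, methods with bounded steps may achieve only a power of its logarithm.

| Regularity of $v_*$, where $u_*=\bar u+\chi\,v_*\circ\iota$ | BFGS iterations to loss $\varepsilon$ and error $O(\sqrt\varepsilon)$ |
|---|---|
| $C_c^{q+d+l}$ | $O(\varepsilon^{-(3d+2)/l})$ |
| $C_c^\infty$ | $O(\varepsilon^{-a})$ for every $a>0$ |
| Gevrey: $\lvert\hat v_*(\omega)\rvert\le Ce^{-c\lvert\omega\rvert^{1/s}}$ | $O(\log^{s(3d+2)}(1/\varepsilon))$ |

*Table 1: Iteration bounds for PDEs that satisfy Assumption 2.1.*

## 5 Test cases

### 5.1 Burgers, Navier–Stokes and an elliptic equation

**Proposition 5.1.** Assumption 2.1 holds, with $v_*\in C_c^\infty$, for each of the following problems.

1. *Burgers' equation* $\partial_tu+u\partial_xu=\nu\partial_x^2u$ on $[0,1]\times[-1,1]$, with $u(0,x)=-\sin\pi x$, $u(t,\pm1)=0$ and any $\nu>0$. Here $d=2$, and $v_*$ is Gevrey with $s=2$.
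2. *The Navier–Stokes equations* on $[0,1]\times\mathbb T^2$, in stream function form, with any smooth initial datum and any viscosity $\nu>0$.
3. *The equation* $-\Delta u+u^3=f$, with smooth $f$ and zero boundary values, on a smooth bounded domain of dimension at most 3.

*Proof.* See Appendix E. ∎

The first problem is the Burgers benchmark of [5]. For it, BFGS reaches loss $\varepsilon$ in $O(\log^{16}(1/\varepsilon))$ iterations.

### 5.2 Limitations and possible extensions

The results concern wide networks with one hidden layer and exactly imposed boundary conditions. For Gevrey solutions, the required width and number of collocation points are quasi-polynomial in $1/\varepsilon$. We count iterations in exact arithmetic and do not bound the running time. The constants come partly from compactness and may be large at small viscosity. We have not optimized the exponents.

The proof uses the full BFGS matrix. It says nothing about L-BFGS, whose slow progress was observed in [5]. It would be natural to adapt the quantity $\Gamma_j$ to the self-scaled updates of [4], and we leave this open.

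## 6 Conclusion

For wide PINNs, neither the nonlinearity of the PDE nor the decay of the NTK spectrum prevents fast quasi-Newton training. BFGS does not need to approximate the whole Hessian before it learns higher modes. It pays a logarithmic number of iterations for each mode that matters at the target accuracy, and for Gevrey solutions there are only polylogarithmically many such modes.

# Supplemental Material

- Appendix A: Proofs of Propositions 3.1 and 3.2
- Appendix B: Proof of Lemma 3.4
- Appendix C: Proofs of Proposition 4.1 and Theorem 4.2
- Appendix D: Proofs of Theorem 4.3 and Corollary 4.4
- Appendix E: Details about the test cases

## A Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** The outer weights are independent and centered, so every Sobolev norm of $N_{\theta^{\rm in}}$ on $\mathbb B$ has a second moment bounded uniformly in $m$. The sum $\sum_l\|\partial_{\theta_l}N_{\theta^{\rm in}}\|_{C^{q+1}}^2$ also has bounded mean. By Sobolev embedding, Markov's inequality and Gaussian tail bounds, with probability at least $1-p/4$,
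$$\|N_{\theta^{\rm in}}\|_{C^{q+1}}\le C,\qquad \sup_{\|v\|_2=1}\|\partial_\theta N_{\theta^{\rm in}}v\|_{C^{q+1}}\le C,\qquad \|\theta^{\rm in}\|_\infty\le C\sqrt{\log2m}. \tag{2}$$

*(a)* The first bound follows from (2).

The functions $t\mapsto\sigma(|\omega|t+b)$ and $t\mapsto\sigma'(|\omega|t+b)$ are holomorphic and bounded by 2 in the strip $|\operatorname{Im}t|\le\pi/(4+4|\omega|)$. By Bernstein's theorem [19, Theorem 8.1], their $j$-th Chebyshev coefficients are at most $4e^{-cj/(1+|\omega|)}$. The $l$-th derivative of the $j$-th Chebyshev polynomial is bounded by $j^{2l}$ on $[-1,1]$.

Truncate these series and substitute $t=\omega\cdot\xi/|\omega|$. This approximates each of $\sigma(\omega\cdot\xi+b)$, $\sigma'(\omega\cdot\xi+b)$ and $\xi_l\,\sigma'(\omega\cdot\xi+b)$ by a polynomial of degree at most $n$, with error in $C^q(\mathbb B)$ at most
$$C(1+|\omega|)^Ce^{-cn/(1+|\omega|)} .$$
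The columns of $A$ are the images under $S$ of these functions, multiplied by $m^{-1/2}$ or $m^{-1/2}W_i^1$, together with $S1\in V_n$. Splitting the Gaussian expectation at $|\omega|=n^{1/3}$ gives the Hilbert–Schmidt bound
$$\mathbb E\|(I-\Pi_n)A\|_{\rm HS}^2\le Ce^{-cn^{2/3}}. \tag{3}$$

Let $A_1$ be the restriction of $A$ to the outer parameters $\mathbf w=(W^1,b^1)$. At initialization, $w(\theta^{\rm in})=A_1\mathbf w$, and $\mathbf w$ is standard Gaussian and independent of $A_1$. Hence $\mathbb E\|(I-\Pi_n)w(\theta^{\rm in})\|^2$ also obeys the bound (3).

Multiply both bounds by $e^{cn^{2/3}/2}$, sum over $n$ and apply Markov's inequality. This gives the stated decay for all $n$, with probability at least $1-p/4$. The eigenvalue count follows from $\operatorname{rank}\Pi_nA\le(n+1)^d$ and the min-max principle.

*(b)* Consider a $\xi$-derivative of $N_\theta$ of order at most $q$. Its Hessian in $\theta$ is block diagonal, with one block per neuron. On the ball of radius $\rho$, its norm is at most $Cm^{-1/2}(\rho+\sqrt{\log2m})^{q+1}$.

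Replace $N_\theta$ by its linearization at $\theta^{\rm in}$. By Taylor's formula, this changes $\Phi[u_\theta]$ and its first two $\theta$-derivatives by at most $C\rho^{q+3}m^{-1/4}$, uniformly in $x$. In particular it bounds $SN_\theta-w$.

Tested on unit vectors, each of $L$, $\nabla L$, $\nabla^2L$ and $J^TJ$ is the average over the collocation points of a polynomial in $\Phi[u_\theta]$ and its $\theta$-derivatives. Linearizing the network changes these averages by at most $\rho^Cm^{-1/4}$. By (2), the resulting integrands have Lipschitz constant at most $\rho^C$ in $x$. Replacing averages by integrals therefore costs at most $\rho^Ch$.

The residual of the linearized network is $F(w(\theta))$, so these integrals are exactly the quantities in the statement. The total error is at most $\rho^{-3}$ once $m$ and $1/h$ exceed a suitable power of $\rho$. ∎

**Proof of Proposition 3.2.** *(a)* We truncate the Fourier representation of [20]. Write $v(\xi)=\int\hat v(\omega)e^{i\omega\cdot\xi}d\omega$, where $\hat v$ is bounded. For $\Xi\ge1$,
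$$\int\sigma'(t+b)e^{-i\Xi b}\,db=c_\Xi\,e^{i\Xi t},\qquad c_\Xi=\frac{\pi\Xi}{\sinh(\pi\Xi/2)}\ge e^{-2\Xi}.$$
Let $\zeta$ be a 1-Lipschitz cutoff that equals 1 on $[-D,D]$ and vanishes outside $[-D-1,D+1]$. The derivatives of $\sigma$ decay exponentially. Integrating by parts, we find that
$$-\int\sigma(t+b)\,\big(\zeta(b)e^{-i\Xi b}\big)'\,db$$
differs from $c_\Xi e^{i\Xi t}$ by at most $Ce^{-D}$ in $C^q([-1,1])$.

Let $\mathfrak g$ be the standard Gaussian density on $\mathbb R^{d+1}$, and define
$$\varphi(\omega,b)=-\mathbf 1_{|\omega|\le1}\,\frac{\Xi^d\operatorname{Re}\big[\hat v(\Xi\omega)\,(\zeta(b)e^{-i\Xi b})'\big]}{c_\Xi\,\mathfrak g(\omega,b)} .$$
Then
$$\|v-N^\varphi\|_{C^q(\mathbb B)}\le C\int_{|\omega|>\Xi}|\omega|^q|\hat v|\,d\omega+C\Xi^de^{2\Xi-D},\qquad \|\varphi\|_\infty\le C\Xi^{d+1}e^{2\Xi+(D+1)^2/2}.$$
Take $\Xi=C\tau^{-1/l}$ in the first case and $\Xi=C\log^s(1/\tau)$ in the second. With $D=C(\Xi+\log(1/\tau))$ we obtain both bounds. Finiteness for every $w\in Y$ follows because $S(C_c^\infty)$ is dense in $Y$.

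*(b)* Write $Q=Q(w,\tau)$. Choose $\varphi$ with $\|\varphi\|_\infty\le Q+1$ and $\|w-SN^\varphi\|\le\tau$, and put $\varphi_i=\varphi(W_i^0,b_i^0)$. Let $\Theta$ be the orthogonal projection onto $(\ker\Pi_nA_1)^\perp$. Define $z$ by keeping the inner parameters of $\theta^{\rm in}$ and replacing $\mathbf w$ with
$$(I-\Theta)\mathbf w+m^{-1/2}(\varphi_1,\dots,\varphi_m,0).$$
Then
$$w(z)=(I-\Pi_n)A_1(I-\Theta)\mathbf w+\frac1m\sum_i\varphi_i\,S\big[\sigma(W_i^0\cdot\xi+b_i^0)\big].$$
By (3), the first term has mean square at most $Ce^{-cn^{2/3}}$. The second has mean $SN^\varphi$ and variance at most $C(Q+1)^2/m$. Also,
$$\|z-\theta^{\rm in}\|_2\le\|\Theta\mathbf w\|_2+Q+1,\qquad \mathbb E\|\Theta\mathbf w\|_2^2\le(n+1)^d .$$
Take $n=\lceil C\log^{3/2}(1/\tau)\rceil$, so that $(n+1)^{d/2}\le C/\tau$. Three applications of Markov's inequality finish the proof. ∎

## B Proof of Lemma 3.4

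Write $F=I+\mathcal N$ with $\mathcal N=P\circ\mathcal K$. Each $D\mathcal N(w)$ is compact, so $DF(w)$ is invertible by the Fredholm alternative. If $w^n\rightharpoonup w$ weakly, then $\mathcal Kw^n\to\mathcal Kw$ in norm. Hence $\mathcal N(w^n)\to\mathcal N(w)$ and $D\mathcal N(w^n)\to D\mathcal N(w)$ in norm.

*(a)* The upper bounds hold because $F$ is a continuous polynomial. Suppose the lower bound fails. Then there are $w^n\rightharpoonup w$ and unit vectors $v^n\rightharpoonup v$ with $DF(w^n)v^n\to0$. It follows that $v^n\to-D\mathcal N(w)v$ in norm. Thus $\|v\|=1$ and $DF(w)v=0$, a contradiction.

*(b)* We have $\nabla^2E(w_*)=DF(w_*)^*DF(w_*)$, so the first claim follows from (a) and continuity.

If $E(w^n)\to0$, then $(w^n)$ is bounded. Along any weakly convergent subsequence, $w^n=F(w^n)-\mathcal N(w^n)$ converges in norm, and its limit is a zero of $F$. Hence $w^n\to w_*$, which proves the second claim.

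*(c)* Let $(w_i)$ be dense in $Y$. If the claim fails, there are $w^n$ with $\varepsilon_0/2\le E(w^n)\le E_1$ and
$$\langle\nabla E(w^n),w^n-w_i\rangle<1/n\qquad\text{for all }i\le n .$$
Pass to a subsequence with $w^n\rightharpoonup w$. Since $\nabla E=F+D\mathcal N^*F$ and $D\mathcal N(w)^*$ is compact,
$$\nabla E(w^n)=(w^n-w)+\nabla E(w)+o(1)\quad\text{in norm}.$$
Therefore
$$\limsup_n\|w^n-w\|^2+\langle\nabla E(w),w-w_i\rangle\le0\qquad\text{for every }i .$$
By density, this inequality holds with $w-\nabla E(w)$ in place of $w_i$. So $w^n\to w$ in norm and $\nabla E(w)=DF(w)^*F(w)=0$. Hence $F(w)=0$ and $E(w^n)\to0$, a contradiction. ∎

## C Proofs of Proposition 4.1 and Theorem 4.2

Since $B_js_j=-\alpha_jg_j$, the update (1) can be written as
$$B_{j+1}=B_j'+\frac{y_jy_j^T}{y_j^Ts_j},\qquad B_j'=B_j-\frac{g_jg_j^T}{\delta_j}.$$
Here $B_j'\succeq0$ and $B_j's_j=0$. Put $Z_k=\sum_{j<k}g_jg_j^T/\delta_j$.

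The iteration keeps its form under the substitution $\theta\mapsto G^{1/2}\theta$. In all proofs in this appendix we therefore assume that $G=I$.

**Lemma C.1.** Suppose that steps $0,\dots,k-1$ are admissible.

(a) For every $z$,
$$|\theta_k-z|_{B_k}^2+\sum_{j<k}\frac{\big(g_j^T(\theta_j-z)\big)^2}{\delta_j}\le|\theta_0-z|_{B_0}^2+\sum_{j=1}^k|\theta_j-z|^2 .$$
If $g_k\ne0$, the first term on the left is at least $(g_k^T(\theta_k-z))^2/\delta_k$.

(b) We have $B_0\preceq B_k+Z_k$. If $g_k\neq0$, then also $B_0\preceq B_k'+Z_{k+1}$. Each $Z_i$ has rank at most $i$ and satisfies $Z_i\preceq\big(\sum_{j<i}|g_j|_*^2/\delta_j\big)G$.

(c) We have $\displaystyle\sum_{j<k}\log\alpha_j\ge k\log(1-c_2)-k-\sum_i\log^+(1/\beta_i)$.

*Proof.* (a) From $B_j's_j=0$ and $|y_j|^2\le y_j^Ts_j$,
$$|\theta_{j+1}-z|_{B_{j+1}}^2\le|\theta_j-z|_{B_j'}^2+|\theta_{j+1}-z|^2 .$$
Insert the definition of $B_j'$ and sum over $j$. The last assertion is the Cauchy–Schwarz inequality.

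(b) We have $B_k=B_0-Z_k+U_k$, where $U_k=\sum_{j<k}y_jy_j^T/(y_j^Ts_j)\succeq0$. The bound on $Z_i$ holds because the norm of a positive semidefinite matrix is at most its trace.

(c) This is a version of Powell's determinant argument [9]. The determinant identity for the BFGS update [8] gives
$$\frac{\det B_{j+1}}{\det B_j}=\frac{y_j^Ts_j}{s_j^TB_js_j}\ge\frac{1-c_2}{\alpha_j}.$$
On the other hand, $B_k\preceq B_0+U_k$. The ordered eigenvalues of $B_0+U_k$ are $\beta_i+u_i$, with $u_i\ge0$ and $\sum_iu_i=\operatorname{tr}U_k\le k$. Since $\log(1+u_i/\beta_i)\le u_i+\log^+(1/\beta_i)$,
$$\log\frac{\det B_k}{\det B_0}\le k+\sum_i\log^+(1/\beta_i).$$
Combining the two estimates proves (c). ∎

**Proof of Proposition 4.1.** Put $\gamma=\mu/(2M)$. For $j<k$, define
$$W_j=MI+B_j',\qquad t_j=\frac{g_j^TW_j^{-1}g_j}{\delta_j},$$
$$\psi_j(v)=f(\theta_j+v)-f(\theta_j)+\gamma|v|_{B_j'}^2,\qquad \Gamma_j'=\sup_{v\in\mathcal U-\theta_j}\big(-\psi_j(v)\big).$$

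*Step 1: convexity.* Lemma C.1(b) gives $B_0\preceq B_j'+TI$. Also $\eta T\le\mu/2$, and $\eta\le\gamma$ because $T\ge M$. On $\mathcal U-\theta_j$ we therefore have
$$\nabla^2\psi_j\succeq(\mu-\eta T)I+(2\gamma-\eta)B_j'\succeq\gamma W_j .$$
Thus $\psi_j(v)\ge g_j^Tv+\frac\gamma2|v|_{W_j}^2$. Minimizing the right side over $v$ yields
$$\Gamma_j'\le\frac{Mt_j\delta_j}{\mu}. \tag{4}$$

*Step 2: the effect of passing from $B_j$ to $B_j'$.* Let $v\in\mathcal U-\theta_j$ and $\tau=1/(1+2t_j)$. Strong convexity and the Cauchy–Schwarz inequality give
$$\psi_j(\tau v)\le\tau\psi_j(v)-\frac\gamma2\tau(1-\tau)|v|_{W_j}^2,\qquad \gamma\tau^2\frac{(g_j^Tv)^2}{\delta_j}\le\gamma\tau^2t_j|v|_{W_j}^2 .$$
Add these inequalities. The terms in $|v|_{W_j}^2$ cancel, because $1-\tau=2\tau t_j$. The left sides add up to
$$f(\theta_j+\tau v)-f(\theta_j)+\gamma|\tau v|_{B_j}^2\ge-\Gamma_j .$$
Hence $-\psi_j(v)\le\Gamma_j/\tau$ for every $v$, and so
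$$\Gamma_j'\le(1+2t_j)\Gamma_j\le(1+t_j)^2\,\Gamma_j. \tag{5}$$

*Step 3: the effect of the step.* Since $B_{j+1}\succeq B_j'$ and $B_j's_j=0$, we have $|z-\theta_{j+1}|_{B_{j+1}}\ge|z-\theta_j|_{B_j'}$ for every $z$. Together with the decrease of $f$, this gives
$$0\le\Gamma_{j+1}\le\Gamma_j'-c_1a_j .$$
In particular $\Gamma_j'>0$ and $\Gamma_{j+1}\le\Gamma_j'\exp(-c_1a_j/\Gamma_j')$. By (4) and (5),
$$\Gamma_{j+1}\le\Gamma_j\,(1+t_j)^2\exp\Big(-\frac{c_1\mu}{M}\,\frac{\alpha_j}{t_j}\Big). \tag{6}$$

*Step 4: the numbers $t_j$ are small on average.* The matrix determinant lemma and $|y_j|^2\le y_j^Ts_j$ give
$$\det(MI+B_j)=(1+t_j)\det W_j,\qquad \det(MI+B_{j+1})\le(1+1/M)\det W_j .$$
Telescoping,
$$\sum_{j<k}\log(1+t_j)\le\frac kM+\log\frac{\det(MI+B_0)}{\det(MI+B_k)}.$$
Write the ordered eigenvalues of $B_0-Z_k$ as $\beta_i-e_i$. Then $e_i\ge0$ and $\sum_ie_i=\operatorname{tr}Z_k\le T$. By Lemma C.1(b), the $i$-th eigenvalue of $B_k$ is at least $\max(\beta_i-e_i,0)$. The contribution of the index $i$ to the last logarithm is bounded as follows.

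- If $\beta_i\le2T$, it is at most $\log(1+\beta_i)\le1+|\log\beta_i|$.
- If $\beta_i>2T$, it is at most $e_i/(\beta_i-e_i)\le e_i/T$.

The total is at most $\Delta(T)\le k/M$. Therefore
$$\sum_{j<k}\log(1+t_j)\le\frac{2k}{M}. \tag{7}$$

*Step 5: conclusion.* Let $\bar t$ and $\bar\alpha$ be the geometric means of the $t_j$ and of the $\alpha_j$. The function $x\mapsto\log(1+e^x)$ is convex, so (7) gives $\bar t\le e^{2/M}-1\le4/M$. Lemma C.1(c) and $k\ge\Delta(T)$ give $\bar\alpha\ge(1-c_2)e^{-2}$. By the inequality of arithmetic and geometric means,
$$\frac{c_1\mu}{M}\sum_{j<k}\frac{\alpha_j}{t_j}\ge\frac{c_1(1-c_2)\mu}{4e^2}\,k\ge\frac{7k}{M}.$$
Multiplying the inequalities (6) and using (7), we obtain $\Gamma_k\le e^{4k/M-7k/M}\,\Gamma_0$. ∎

**Proof of Theorem 4.2.** We have $y_j=H_js_j$ for an averaged Hessian with $0\preceq H_j\preceq I$. Hence $|y_j|^2\le y_j^Ts_j$, and every step is admissible. Apply Proposition 4.1 on the whole space, with $\eta=0$ and $T$ large. It gives
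$$\Gamma_k\le e^{-3k/M}\big(f(\theta_0)-\min f\big).$$

Let $\theta_*$ be the minimizer. In the definition of $\Gamma_k$, take $z=\theta_k+\tau(\theta_*-\theta_k)$ with $\tau=M/(M+\|B_k\|)$. Strong convexity gives
$$f(\theta_k)-f(z)\ge\tau\big(f(\theta_k)-\min f\big)+\frac\mu2\tau(1-\tau)|\theta_k-\theta_*|^2 .$$
The last term is at least $\gamma|z-\theta_k|_{B_k}^2$, so $f(\theta_k)-\min f\le\Gamma_k/\tau$. Finally, $\|B_k\|\le\max_i\beta_i+k$, and hence
$$1/\tau\le(1+\max_i\beta_i)(1+k/M)\le e^{2k/M}.\qquad∎$$

## D Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** In this proof, constants may also depend on $\rho_0$.

*Step 1: constants and comparison points.* By Lemma 3.4, $E$ is strongly convex on $\mathcal B_0$, and $E(w)$ is comparable to $\|w-w_*\|^2$ there. Choose $\varepsilon_0$ so small that $\{E\le2\varepsilon_0\}\subset\mathcal B_0$ and that, for all $\varepsilon\le\varepsilon_0$,
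$$\|w-w_*\|\le3\varepsilon\quad\Longrightarrow\quad w\in\mathcal B_0\ \text{ and }\ E(w)\le\varepsilon/4 .$$

On the event of Proposition 3.1, we have $E(w(\theta_0))\le E_1-2$ for a constant $E_1$. Take $\kappa$ and $w_1,\dots,w_{n_0}$ from Lemma 3.4(c). Let $\mathcal B_1\subset Y$ be a ball that contains $\{E\le E_1\}$ and the unit balls around $w_*$ and all the $w_i$. Choose $C_1\ge1\ge c_0>0$ such that, on $\mathcal B_1$,
$$\|\nabla E\|,\ \|\nabla^2E\|,\ \|DF\|^2\le C_1,\qquad \|DF(w)v\|^2\ge c_0\|v\|^2 .$$

Apply Proposition 3.2(b) with $p'=p/(2n_0+2)$, to each $w_i$ with $\tau=\min(1/3,\kappa/(12C_1))$, and to $w_*$ with $\tau=\varepsilon$. With probability at least $1-p$, Proposition 3.1 holds and there are parameters $z_i,z_*$ with
$$\|w(z_i)-w_i\|\le\min\Big(1,\frac{\kappa}{4C_1}\Big),\qquad \|z_i-\theta^{\rm in}\|_2\le C,$$
$$\|w(z_*)-w_*\|\le3\varepsilon,\qquad \|z_*-\theta^{\rm in}\|_2\le Ce^\ell .$$
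The rest of the proof is deterministic.

Fix an integer horizon $\bar k\ge1$, to be chosen in Step 5. No constant below depends on it. Set
$$\Lambda=\frac{8C_1^2}{c_0},\qquad T=C_T\,\bar k\,e^{4\ell},\qquad \rho=C_\rho^{\bar k}\,T,\qquad \eta=\rho^{-3},\qquad G=\Lambda(A^*A+\eta I),$$
where $C_T$ and $C_\rho$ are large constants. Assume that $m\ge\rho^C$ and $h\le\rho^{-C}$. Then the width conditions of Proposition 3.2(b) hold, and Proposition 3.1(b) applies on
$$\mathcal D=\{\theta:\|\theta-\theta^{\rm in}\|_2\le\rho\}.$$
For large $C_T$, all comparison points lie in $\mathcal D$, and
$$\rho_0\le\rho/2,\qquad \Lambda\eta T\le c_0/16,\qquad 3\eta\rho\le\min(\kappa,\varepsilon)/4. \tag{8}$$
If $\lambda_i$ are the eigenvalues of $A^*A$, then $\beta_i=1/(\Lambda(\lambda_i+\eta))$.

*Step 2: estimates on the sublevel set.* Let $\mathcal S=\{\theta\in\mathcal D:L(\theta)\le L(\theta_0)\}$. For $\theta\in\mathcal S$, Proposition 3.1(b) gives $E(w(\theta))\le E_1$. Hence $w(\theta)\in\mathcal B_1$ and $|\nabla L(\theta)|_*\le C$. Since $\eta\rho^2\le1$, the set $\mathcal S\cup\{z_1,\dots,z_{n_0},z_*\}$ has $|\cdot|$-diameter less than a constant $D_0$.

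For $z\in\mathcal D$, the number $\nabla L(\theta)^T(\theta-z)$ is within $2\eta\rho$ of $\langle\nabla E(w(\theta)),w(\theta)-w(z)\rangle$. By Lemma 3.4(c) and (8),
$$\max_i\nabla L(\theta)^T(\theta-z_i)\ge\kappa/2\qquad\text{if }\theta\in\mathcal S\text{ and }L(\theta)>\varepsilon_0. \tag{9}$$
If $L(\theta)\le\varepsilon_0$, then $w(\theta)$ lies in $\mathcal B_0$, where $E$ is convex. Therefore
$$\nabla L(\theta)^T(\theta-z_*)\ge E(w(\theta))-E(w(z_*))-2\eta\rho\ge\varepsilon/2\qquad\text{if }\theta\in\mathcal S\text{ and }\varepsilon<L(\theta)\le\varepsilon_0. \tag{10}$$

*Step 3: the iterates stay in $\mathcal D$ and the steps are admissible.* We stop the run at $k_*$, the smaller of $\bar k$ and the first index with $L\le\varepsilon$. We show by induction that each step $j<k_*$ is defined and admissible, and that
$$\|s_j\|_2\le\frac{\rho}{2\bar k},\qquad y_j^Ts_j\ge\frac{c_0}{8\Lambda}|s_j|^2,\qquad |y_j|_*\le\frac{C_1}{\Lambda}|s_j|. \tag{11}$$

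Assume this for all steps before $j$. Then $\theta_0,\dots,\theta_j\in\mathcal S$. By (9) and (10), $g_j\ne0$, so step $j$ is defined.

For each comparison point, the right side of Lemma C.1(a) is at most $V:=C\bar ke^{2\ell}$. Sum that lemma over the comparison points, and use (9) and (10). This gives $\sum_{i\le j}1/\delta_i\le CV/\varepsilon^2$. For large $C_T$, it follows that
$$\frac1{\delta_j}\le T,\qquad \sum_{i\le j}\frac{|g_i|_*^2}{\delta_i}\le T. \tag{12}$$
Lemma C.1(b) now yields $I=B_0\preceq B_j'+TG$. Since $B_j's_j=0$,
$$\|s_j\|_2^2\le T|s_j|^2. \tag{13}$$

The inverse form of the update is
$$B_{i+1}^{-1}=\Big(I-\frac{s_iy_i^T}{y_i^Ts_i}\Big)B_i^{-1}\Big(I-\frac{y_is_i^T}{y_i^Ts_i}\Big)+\frac{s_is_i^T}{y_i^Ts_i}.$$
Put $n_i=\|G^{1/2}B_i^{-1}G^{1/2}\|$. Then $n_0\le C$, and (11) gives $n_{i+1}\le C(n_i+1)$ for $i<j$. Hence
$$B_j\succeq C^{-j-1}G. \tag{14}$$
Because $L\ge0$, the first Wolfe condition gives $a_j\le L(\theta_0)/c_1$. Thus $|s_j|_{B_j}^2=a_j^2/\delta_j\le CT$. With (13) and (14), we obtain $\|s_j\|_2\le C^{\bar k}T\le\rho/(2\bar k)$ for large $C_\rho$.

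It follows that $\theta_{j+1}\in\mathcal S$. The segment $[\theta_j,\theta_{j+1}]$ lies in $\mathcal D$, and $w(\cdot)$ maps it into $\mathcal B_1$.

For either choice of $y_j$ and every vector $v$, Proposition 3.1(b) gives
$$|y_j^Tv|\le C_1\|As_j\|\,\|Av\|+\eta\|s_j\|_2\|v\|_2\le\frac{C_1}{\Lambda}|s_j|\,|v| .$$
This is the third bound in (11).

Next put $e=\|DF(w(\theta_j))As_j\|^2$. By (8) and (13),
$$15\,\eta\|s_j\|_2^2\le c_0\|As_j\|^2\le e,\qquad |s_j|^2\le2\Lambda\|As_j\|^2 .$$
Hence $\frac{14}{15}e\le\|J(\theta_j)s_j\|_2^2\le\frac{16}{15}e$. The safeguard ensures that $y_j^Ts_j\ge\frac12\|J(\theta_j)s_j\|_2^2$, which gives the second bound in (11).

By the choice of $\Lambda$, (11) implies $|y_j|_*^2\le y_j^Ts_j$. In both branches of the safeguard, $y_j^Ts_j\ge(g_{j+1}-g_j)^Ts_j\ge(1-c_2)a_j$. So step $j$ is admissible, and the induction is complete.

If $L(\theta_j)\le\varepsilon_0$, then $w(\cdot)$ maps the segment into $\mathcal B_0$. Lemma 3.4(b) then gives
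$$(g_{j+1}-g_j)^Ts_j\ge\tfrac34e-\tfrac1{15}e\ge\tfrac8{15}e\ge\tfrac12\|J(\theta_j)s_j\|_2^2 .$$
So the safeguard does not act at such an iterate.

*Step 4: the nonconvex phase has bounded length.* Suppose that $L(\theta_j)>\varepsilon_0$ for all $j<k$, where $1\le k\le k_*$. Apply Lemma C.1(a) to $z_1,\dots,z_{n_0}$ only, and use (9). This gives $\sum_{j<k}1/\delta_j\le Ck$, so the geometric mean of the $\delta_j$ is at least $c$.

If $\beta_i<1$, then $\lambda_i\ge1/(2\Lambda)$. Proposition 3.1(a) therefore gives $\sum_i\log^+(1/\beta_i)\le C$. By Lemma C.1(c), the geometric mean of the $\alpha_j$ is also at least $c$. Consequently,
$$L(\theta_0)\ge c_1\sum_{j<k}\alpha_j\delta_j\ge ck .$$
Thus $k\le k_1$ for a constant $k_1$. Together with Step 3, this proves (b) up to the index $k_*$.

*Step 5: the fast phase.* Suppose that $\bar k>k_1$ and $L(\theta_j)>\varepsilon$ for all $j\le\bar k$. Let $j_0\le k_1$ be the first index with $L(\theta_{j_0})\le\varepsilon_0$. The convex set
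$$\mathcal U=\{\theta\in\mathcal D:w(\theta)\in\mathcal B_0\}$$
contains $\theta_{j_0},\dots,\theta_{\bar k}$ and $z_*$.

Put $\mu=c_0/(2\Lambda)$. Lemma C.1(b) and (12) give $I\preceq B_{j_0}+TG$. On $\mathcal U$, by Lemma 3.4(b) and (8),
$$\nabla^2L\succeq\tfrac34c_0A^*A-\eta I\succeq\frac{3c_0}{4\Lambda}G-2\eta I\succeq\mu G-2\eta B_{j_0}.$$
Also $2\eta T\le\mu/2$, and $T\ge M$ for large $C_T$. In view of (12), Proposition 4.1 applies to the run that starts at index $j_0$, with $2\eta$ in place of $\eta$.

We now bound $\Delta(T)$ for the matrix $B_{j_0}$. If $\beta_i\le2T$, then $\lambda_i\ge1/(4\Lambda T)$ by (8). Moreover $B_{j_0}\succeq B_0-Z_{j_0}$, and $Z_{j_0}$ has rank at most $k_1$. By Proposition 3.1(a), the matrix $G^{-1}B_{j_0}$ thus has at most $k_1+C\log^{3d/2}T$ eigenvalues that are at most $2T$. By (14), each of them is at least $c$. Hence
$$\Delta(T)\le C\log^{1+3d/2}T .$$

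Next we bound $\Gamma_{\bar k}$ from below. Take $z=\theta_{\bar k}+\tau(z_*-\theta_{\bar k})$ with $\tau=\varepsilon/(4V)$. Convexity of $E$ on $\mathcal B_0$ gives $L(\theta_{\bar k})-L(z)\ge\tau\varepsilon/2-2\eta$. Lemma C.1(a) gives $|z-\theta_{\bar k}|_{B_{\bar k}}^2\le\tau^2V$. For large $C_T$, we conclude that
$$\Gamma_{\bar k}\ge\frac{\varepsilon^2}{16V}-2\eta\ge\frac1T .$$
On the other hand, $\Gamma_{j_0}\le L(\theta_{j_0})\le1$. By Proposition 4.1, either $\bar k-j_0<M\Delta(T)$ or $e^{-3(\bar k-j_0)/M}\ge1/T$. In both cases,
$$\bar k\le C\big(\log C_T+\log\bar k+4\ell\big)^{1+3d/2}.$$
Since $\ell\ge1$, this fails for $\bar k=\lceil C'\ell^{1+3d/2}\rceil$ when the constant $C'$ is large. With this horizon, $L(\theta_{k_*})\le\varepsilon$. Also $\rho\le e^{C\bar k}$, so the conditions on $m$ and $h$ in Step 1 follow from those of the theorem.

Finally, $E(w(\theta_{k_*}))\le2\varepsilon$, so $w(\theta_{k_*})\in\mathcal B_0$ and $\|w(\theta_{k_*})-w_*\|\le C\sqrt\varepsilon$. Proposition 3.1(b) then gives the error bound in (a).

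*Step 6: line searches with $L\le L(\theta_j)$ on each segment.* The factor $C_\rho^{\bar k}$ was used only to prove the first bound in (11). Take $\rho=T^2$ instead, so that $D_0\sqrt T\le\rho/(2\bar k)$ for large $C_T$.

Suppose that $|s_j|\ge D_0$. By (13), the point $\theta_j+D_0s_j/|s_j|$ lies in $\mathcal D$. It also lies on the segment, and hence in $\mathcal S$. This contradicts the diameter bound of Step 2. Thus $|s_j|<D_0$, and (13) gives $\|s_j\|_2\le\rho/(2\bar k)$. The rest of the proof is unchanged, and now $\rho\le e^{C\ell}$. ∎

**Proof of Corollary 4.4.** Use the comparison points $z_i$ of Step 1 with $\theta_0=\theta^{\rm in}$. The proof of (9) requires only that $\rho$ exceed a constant and that $\eta=\rho^{-3}$.

At the points of $\mathcal D$ within Euclidean distance 1 of $\mathcal S$, the norms $\|\nabla L\|_2$ and $\|\nabla^2L\|$ are bounded independently of $\rho$. So for small $\alpha$, each of the first $\lfloor\rho\rfloor$ gradient steps has length at most 1 and lowers $L$ by at least $\frac\alpha2\|g_j\|_2^2$.

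As long as $L(\theta_j)>\varepsilon_0$, inequality (9) and $\|z_i-z_1\|_2\le C$ give
$$g_j^T(\theta_j-z_1)\ge\kappa/2-C\|g_j\|_2\ge\kappa/4-C\|g_j\|_2^2 .$$
Hence
$$\|\theta_{j+1}-z_1\|_2^2\le\|\theta_j-z_1\|_2^2-\alpha\kappa/2+C\alpha\|g_j\|_2^2 .$$
Since $\sum_j\alpha\|g_j\|_2^2\le2L(\theta^{\rm in})$, this can continue for fewer than $k_0=\lceil C/\alpha\rceil$ steps. Take $\rho$ to be a large constant with $\rho\ge k_0$. After $k_0$ steps, the loss is at most $\varepsilon_0$ and the parameters are within distance $k_0$ of $\theta^{\rm in}$.

Now apply Theorem 4.3 with $\rho_0=k_0$. By part (b), the safeguard does not act before the loss reaches $\varepsilon$, so the safeguarded and classical runs coincide until then. Using failure probability $p/2$ in each of the two arguments finishes the proof. ∎

## E Details about the test cases

We prove Proposition 5.1. In the first two cases $F$ is quadratic, so
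$$F(w)-F(w')=DF\Big(\frac{w+w'}2\Big)(w-w').$$
Uniqueness of the zero then follows from injectivity of $DF$.

### E.1 Burgers' equation

Take $\iota(t,x)=(t,x)/2$, $\bar u=-\sin\pi x$, $\chi=t(1-x^2)$ and $\mathcal L=\partial_t-\nu\partial_x^2$. The operator $\mathcal L$ is an isomorphism from
$$X=\{e\in L_t^2(H^2\cap H_0^1)\cap H_t^1L^2:\ e(0)=0\}$$
onto $L^2(\Omega)$. Finite Dirichlet sine series, with smooth coefficients that vanish at $t=0$, are dense in $X$. They are smooth multiples of $\chi$, so $Y=L^2(\Omega)$.

For $e=\mathcal L^{-1}w$, put $\mathcal Kw=(e,\partial_xe)\in L^4\times L^4$. Both components are bounded in $L_t^\infty L^2\cap L_t^2H^1\subset L^6(\Omega)$. The map is compact into $L^2\times L^2$ by the Aubin–Lions lemma, and hence into $L^4\times L^4$ by interpolation. With $u=\bar u+e$,
$$F(w)=w+\mathcal L\bar u+u\,\partial_xu ,$$
which has the required form.

The function $u$ solves Burgers' equation with forcing $F(w)$. Testing with $u$ bounds it in $L_t^\infty L^2\cap L_t^2H^1$, and hence in $L_t^2L^\infty$, in terms of $\|F(w)\|$. When we test with $-\partial_x^2u$, the nonlinear term is at most $\|u\|_{L^\infty}\|\partial_xu\|_{L^2}\|\partial_x^2u\|_{L^2}$. Young's and Gronwall's inequalities then bound $u$ in $L_t^\infty H^1$. So $u\,\partial_xu$, and hence $w$, is bounded in $L^2(\Omega)$.

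A vector in the kernel of $DF(w)$ corresponds to $e'\in X$ with $\mathcal Le'+\partial_x(ue')=0$. Testing with $e'$ gives
$$\frac d{dt}\|e'\|_{L^2}^2\le\|\partial_xu\|_{L^\infty}\|e'\|_{L^2}^2 .$$
The coefficient is integrable in time, so $e'=0$.

By the Cole–Hopf formula, $u_*=-2\nu\,\partial_x\phi/\phi$, where $\partial_t\phi=\nu\partial_x^2\phi$ and $\phi(0,x)=\exp(-\cos(\pi x)/(2\pi\nu))$. This datum is periodic, positive and analytic. The maximum principle therefore gives
$$\phi\ge c,\qquad |\partial_t^i\partial_x^j\phi|\le C^{i+j+1}(2i+j)! .$$
Thus $u_*$ is of Gevrey class 2 on $\Omega$. So is $(u_*-\bar u)/\chi$, because each division by a linear factor can be written as an average of a derivative.

A function of Gevrey class $s>1$ on a closed rectangle extends to a compactly supported function of the same class [21]. The Fourier transform of the extension is $O(e^{-c|\omega|^{1/s}})$. This gives $v_*$ with $s=2$.

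### E.2 Navier–Stokes equations

Let $u$ be the stream function and $\bar u$ its initial value. Take $\chi=t$ and
$$\iota=\tfrac12(t,\cos x_1,\sin x_1,\cos x_2,\sin x_2),\qquad \mathcal L=(\partial_t-\nu\Delta)\Delta,\qquad \mathcal Ru=\mathcal Lu+\nabla^\perp u\cdot\nabla\Delta u .$$
Since $\iota$ is an embedding, every smooth function on $\Omega$ has the form $v\circ\iota$ with $v\in C_c^\infty(\mathbb R^5)$. Hence $Y$ consists of the $L^2$ functions with zero spatial mean.

For $w\in Y$, let $e$ be the mean-zero solution of $\mathcal Le=w$ with $e(0)=0$. Then $\Delta e$ is bounded in $L_t^2H^2\cap H_t^1L^2$. So $(\nabla e,\nabla\Delta e)$ is bounded in $L^\infty(\Omega)\times L^4(\Omega)$, and the map to $L^2\times L^2$ is compact. By interpolation, $\mathcal Kw=(\nabla e,\nabla\Delta e)$ is compact into $L^6\times L^3$. Let $Z$ be the closure of its range. The transport term is a continuous quadratic map from $Z$ to $L^2$, and it has zero spatial mean. This proves Assumption 2.1(1).

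Put $u=\bar u+e$, $\varpi=\Delta u$ and $U=\nabla^\perp u$. Then
$$\partial_t\varpi-\nu\Delta\varpi+U\cdot\nabla\varpi=F(w).$$
Testing with $\varpi$ bounds it in $L_t^\infty L^2\cap L_t^2H^1$, so $U$ is bounded in $L_t^2L^\infty$. Testing with $-\Delta\varpi$, as in E.1, bounds $\varpi$ in $L_t^\infty H^1$. Hence $U\cdot\nabla\varpi$ and $w$ are bounded in $L^2(\Omega)$ in terms of $\|F(w)\|$.

A solution $(\varpi',U')$ of the homogeneous linearized equation satisfies
$$\frac12\frac d{dt}\|\varpi'\|_{L^2}^2\le\|U'\|_{L^4}\|\nabla\varpi\|_{L^4}\|\varpi'\|_{L^2}\le C\|\varpi\|_{H^2}\|\varpi'\|_{L^2}^2 .$$
Since $\varpi'(0)=0$, it vanishes. Finally, the periodic two-dimensional problem with smooth data has a global smooth solution [22], so $(u_*-\bar u)/t$ is smooth.

### E.3 The elliptic equation

Take $\bar u=0$ and $\mathcal L=-\Delta$. Let $\iota$ be a rescaling, and let $\chi$ be a smooth defining function of the domain. Smooth functions that vanish on the boundary are smooth multiples of $\chi$, so $Y=L^2(\Omega)$.

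The Dirichlet solution operator $\mathcal K=(-\Delta)^{-1}:L^2\to L^6$ is compact, and $F(w)=w+(\mathcal Kw)^3-f$. Put $u=\mathcal Kw$. The linearization $-\Delta+3u^2$ is coercive, and hence injective. Moreover,
$$\langle F(w)+f,w\rangle=\|w\|^2+3\int u^2|\nabla u|^2\ge\|w\|^2,$$
so $\|w\|\le\|F(w)\|+\|f\|$.

The strictly convex energy $\int\big(\frac12|\nabla u|^2+\frac14u^4-fu\big)$ has a unique critical point in $H_0^1$, and it is smooth by elliptic regularity. ∎
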